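\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\mn}[1]{\|#1\|_{M^{-1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Din}{\Delta_{\mathrm{in}}}

\title{Adversarial Linear MDPs with Constraints and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic linear Markov decision processes with unknown transitions, in which a loss and $m$ constraint costs vary arbitrarily between episodes and the learner sees only their totals along its own trajectory. We give a polynomial-time algorithm whose regret and cumulative constraint violation are both $\tilde O(H^{9/2}\sqrt{dK})$ over $K$ episodes of length $H$ with $d$ features. It needs no simulator and no Slater condition, and its bounds are polylogarithmic in the numbers of actions and constraints. This answers a question of Yu, Wei and Lee \cite{YWL26}, who obtained the rate $\sqrt K$ when the entire loss and cost functions are revealed. We also show that their stronger guarantee, in which violations may not cancel across episodes, is impossible with bandit feedback. The main obstacle is that Lagrange multipliers react to the learner's own estimation errors. We remove it by giving the learner the multipliers of a replica that runs on separate data.
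\end{abstract}

\section{Introduction}

In an episodic Markov decision process (MDP), a learner takes $H$ actions per episode, and each action affects both its loss and its next state. The \emph{linear MDP} model \cite{JYWJ20} makes large state spaces tractable by taking losses and transitions to be linear in known features. Two extensions of this model have been studied at length. In the \emph{adversarial} version, losses change arbitrarily over time. In the \emph{constrained} version, the learner must also control other costs, such as spending or risk. An advertising campaign has both features, and it only reveals the outcomes of the decisions that were actually made.

So far, the two extensions have been combined only when the whole loss function is revealed after each episode. Yu, Bae and Lee \cite{YBL26} obtained regret and violation $\tilde O(K^{3/4})$ with stochastic costs. Yu, Wei and Lee \cite{YWL26} reached $\tilde O(\sqrt K)$ with adversarial, fully revealed costs, and left open the design of an efficient algorithm for bandit feedback. That is the problem we solve.

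We write $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $\rms{X}=(\E X^2)^{1/2}$. A policy $\pi$ maps states to distributions over actions, and $\E^\pi$ is the expectation over its trajectories.

\begin{definition}[Constrained linear MDP with bandit feedback]\label{def:model}
There are $A$ actions and disjoint countable layers of states $S_1,\dots,S_{H+1}$. The first state of each episode is drawn from a fixed unknown distribution. The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. For $s\in S_h$, the next state is $s'\in S_{h+1}$ with probability $\phi(s,a)^\top\mu_h(s')$. Here $\mu_h$ is unknown, and $\|\sum_{s'}f(s')\mu_h(s')\|\le\sqrt d\,\|f\|_\infty$ for all $f$.

Episode $k\in[K]$ has a loss ($i=0$) and $m\ge1$ constraint costs ($i\in[m]$), given on layer $h$ by
\[
c_{k,i}(s,a)=\phi(s,a)^\top\theta_{k,i,h}\in[-1,1],\qquad \|\theta_{k,i,h}\|\le\sqrt d .
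\]
These functions are arbitrary, unknown, and fixed in advance. In episode $k$ the learner runs a policy $\pi_k$. It observes its trajectory and numbers $y_{k,0},\dots,y_{k,m}\in[-H,H]$. Their joint law depends only on $k$ and the trajectory, and $y_{k,i}$ has conditional mean $\sum_{h}c_{k,i}(s_h,a_h)$.
\end{definition}

A learner that sees the cost of each step can add these costs up, so ordinary bandit feedback is covered as well.

\begin{definition}[Feasible policy]
Let $V_{k,i}(\pi)=\E^\pi\sum_hc_{k,i}(s_h,a_h)$. A policy is feasible if $V_{k,i}(\pi)\le0$ for all $k\in[K]$ and $i\in[m]$. We assume that a feasible policy exists.
\end{definition}

This is the customary benchmark for adversarial constraints. One cannot in general compete with policies that are feasible only on average over time \cite{MTY09}. When the mean costs do not depend on $k$, the definition is the usual constraint in expectation.

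\begin{definition}[Regret and violation]
\[
\mathrm{regret}(K)=\E\sum_{k=1}^KV_{k,0}(\pi_k)-\inf_{\pi\text{ feasible}}\sum_{k=1}^KV_{k,0}(\pi),\qquad
\mathrm{violation}(K)=\max_{i\in[m]}\max_{k\le K}\sum_{t\le k}V_{t,i}(\pi_t).
\]
\end{definition}

\subsection{Main results}

Fix $\delta\in(0,1)$. All logarithmic factors are expressed through $J=\lceil12\log_2(2mdAHK/\delta)\rceil$.

\begin{theorem}\label{th:main}
There is an algorithm that uses $\mathrm{poly}(d,A,H,K,m,J)$ real operations and feature evaluations, and satisfies
\[
\mathrm{regret}(K)=O\big(H^{9/2}J^{5/2}\sqrt{dK}\big)
\]
and, with probability at least $1-\delta$,
\[
\mathrm{violation}(K)=O\big(H^{9/2}J^{7/2}\sqrt{dK}\big).
\]
On the same event, the last bound also holds for the realized costs $\max_{i\in[m],k\le K}\sum_{t\le k}y_{t,i}$.
\end{theorem}

The theorem also handles budgets that must never be exceeded. Suppose that $c_{k,0}\in[0,1]$ is a reward, that $c_{k,i}\in[0,1]$ is the use of resource $i$, and that $y_{k,i}\in[0,H]$ are the realized totals. Each resource has budget $B>0$, and the learner may skip episodes. Let $\OPT$ be the supremum of the expected total reward over policies with $V_{k,i}(\pi)\le B/K$ for all $k$ and all $i\in[m]$, and assume that such a policy exists.

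\begin{corollary}\label{cor:budget}
For every $B$, a polynomial-time algorithm never exceeds a budget and has expected reward at least
$\OPT-\tilde O\big((1+\OPT/B)H^{9/2}\sqrt{dK}\big)$.
\end{corollary}

With full information, \cite{YWL26} also bound the \emph{hard} violation, in which a negative cost in one episode cannot offset a positive cost in another. This part of their result does not survive bandit feedback.

\begin{theorem}\label{th:hard}
For every algorithm there is an instance with $H=m=1$, $A=d=3$ and noiseless feedback on which $\E\sum_k\max\{V_{k,1}(\pi_k),0\}\ge K/6$.
\end{theorem}

\paragraph{Relation to unconstrained linear MDPs.}
Without constraints, efficient algorithms for bandit feedback improved from $K^{14/15}$ \cite{LWL21} to $K^{3/4}$ \cite{LWZ24}. Liu, Wei and Zhou \cite{LWZ26} recently obtained $\mathrm{poly}(d,H)\sqrt K$, also from episode totals. Thus the rate $\sqrt K$ is known for that special case, although our proof does not use their algorithm. Note that a guarantee for losses fixed in advance cannot be applied directly to a Lagrangian, whose multipliers depend on the learner's past play.

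\paragraph{Optimality and limitations.}
For $K\ge d\ge2$, regret $\Omega(\sqrt{dK})$ is unavoidable even with $H=1$ and $A=2$. To see this, give each of $\lfloor d/2\rfloor$ equally likely initial states its own hard two-armed bandit \cite{ACFS02}. Our regret is therefore optimal in $d$ and $K$, up to powers of $J$. We do not claim that the exponent of $H$ is optimal. The regret bound holds in expectation, and the proof needs the costs to be fixed in advance.

\paragraph{Relation to earlier techniques.}
We combine the loss with the constraints as Agrawal and Devanur \cite{AD16} do for linear contextual bandits with knapsacks: an online learner picks multipliers from a simplex with one dummy coordinate, and a scalar $Z$ sets their weight. For $H=1$, Corollary~\ref{cor:budget} is a bound of their form that allows adversarial rewards. Our way of avoiding a Slater condition, by playing an exponentially growing weight against the trivial lower bound on regret, is related to that of Sinha and Vaze \cite{SV24}.

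The policy is updated by exponential weights at every state \cite{EKM09}, with exploration bonuses \cite{LWL21} that act like a termination probability \cite{CR24}. Rejection sampling toward a frozen policy is due to Schneider and Zimmert \cite{SZ23}. Centering features to remove a baseline appears in \cite{KWS18}, and policy optimization from episode totals in \cite{LM25}. Our covariance inverse is a preconditioned form of matrix geometric resampling \cite{NO20}, analyzed by a telescoping identity like the one in \cite{DMST18}. The preconditioner is a robust scatter estimate in the sense of \cite{M76}.

The new difficulty is the feedback through the multipliers. We estimate each inverse covariance once per epoch of about $\sqrt K$ episodes. Its error, of order $K^{-1/4}$, is affordable only because it has mean nearly zero and is independent of the losses it is applied to. A multiplier that reacts to the learner destroys this independence. Freezing the multiplier during an epoch would raise the standard dual regret bound to $K^{3/4}$. Instead, we run a chain of $J$ replicas on disjoint data, each using the multipliers of its predecessor. The chain contracts, so a shift coupling \cite{DF99} shows that the last two multiplier paths have almost the same mean. Using one in place of the other then costs only a covariance, of order $K^{-1/2}$ per episode.

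\paragraph{Other related work.}
Constrained MDPs with adversarial losses have been studied in the tabular case \cite{QWYYW20,SGG24} and for linear mixture models with full information \cite{YBL26b}. Constrained linear MDPs with fixed losses are treated in \cite{GZS22}. Hard budgets in bandit problems are studied in \cite{BKS18,ISSS22}.

Proofs that are not given in the main text appear in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the parameters
\begin{gather*}
n=\big\lceil\sqrt{dK/(HJ)}\big\rceil,\qquad N=nJ,\qquad P=1+2JH+J,\qquad p=\frac1{2P},\qquad L=\frac{2N}{p},\\
R=2H,\qquad \rho=\frac1{50H},\qquad \eta=\frac{\rho}{2LR},\qquad \gamma=n2^{-J},\\
\eps=\frac{4dJ^2}{n},\qquad \zeta=K\sqrt d\,2^{-J/2},\qquad \cR=500H^3(LJ+K\eps).
\end{gather*}
Here $L$ is the length of an epoch, $\eps$ is the main error per episode, and $\zeta$ collects negligible terms. If $n<2J$ or $L>K$, then Theorem~\ref{th:main} follows from the trivial bound $2HK$. We therefore assume $n\ge2J$ and $L\le K$. Then
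\[
J\ge12,\qquad \zeta\le\frac1K\le\frac1{pL}\le\eps,\qquad \cR=O\big(H^{7/2}J^{5/2}\sqrt{dK}\big).
\]

\subsection{Inverting a covariance from samples}\label{sec:inverse}

Let $\nu$ be a discrete distribution on vectors $z$ with $\|z\|\le2$. We assume nothing about its eigenvalues. For a positive definite matrix $M$, put
\[
w_M(z)=1/\max\{1,\mn z^2\},\qquad F(M)=\E_{z\sim\nu}[w_M(z)zz^\top].
\]
Both are nondecreasing in $M$, and $w_M(z)zz^\top\preceq M$.

We first build a metric. Split $N$ samples from $\nu$ into batches $0,\dots,J-1$ of size $n$, and set
\begin{equation}\label{eq:metric}
M_{(0)}=2nI,\qquad M_{(j+1)}=\tfrac12M_{(j)}+\gamma I+\frac1{2J^2}\sum_{z\in\text{batch }j}w_{M_{(j)}}(z)zz^\top,\qquad M=M_{(J)}.
\end{equation}

\begin{lemma}\label{lem:metric}
Always $\gamma I\preceq M\preceq2nI$. With probability at least $1-2Jde^{-J}$,
\begin{equation}\label{eq:good}
\E_{z\sim\nu}\min\{1,\mn z^2\}\le\eps\qquad\text{and}\qquad M\preceq\frac{6n}J\big(F(M)+\gamma I\big).
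\end{equation}
\end{lemma}

Next, fix $M$ and abbreviate $w=w_M$ and $F=F(M)$. From fresh samples $z_1,\dots,z_N$ compute
\begin{equation}\label{eq:gamma}
D_i=\tfrac12\big(w(z_i)z_iz_i^\top+\gamma I\big),\qquad
\Gamma=\sum_{i=0}^{N-1}(I-M^{-1}D_i)\cdots(I-M^{-1}D_1)M^{-1}.
\end{equation}
The matrix $\Gamma$ acts as an almost unbiased inverse of $F/2$.

\begin{lemma}\label{lem:inverse}
Let $M$ satisfy the conclusions of Lemma~\ref{lem:metric}, and fix $x\in\mathbb R^d$.
\begin{enumerate}
\item[(a)] For an independent $z\sim\nu$, we have $\E(w(z)z^\top\Gamma x)^2\le pL\mn x^2$.
\item[(b)] Let $q$ be a random vector independent of $z_1,\dots,z_N$, with $\rms{z^\top q}\le b$ for each fixed $z$ of positive mass. Then $\frac12q^\top F\Gamma x=q^\top x+e_1+e_2$, where
\[
\E[e_1\mid q]=0,\qquad \rms{e_1}\le b\mn x,\qquad \E[e_2^2\mid q]^{1/2}\le\zeta\frac{\|q\|}{\sqrt d}\mn x .
\]
\end{enumerate}
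\end{lemma}

\subsection{Exponential weights}

For a positive distribution $u$ on a finite set and a vector $v$, let $u[v]$ be the distribution proportional to $u(a)e^{-v(a)}$. Let $\osc(v)=\max v-\min v$.

\begin{lemma}\label{lem:ew}
\begin{enumerate}
\item[(a)] $e^{-\osc(v)}\le u[v](a)/u(a)\le e^{\osc(v)}$.
\item[(b)] If $u_{t+1}=u_t[v_t]$, then for every $a$,
\[
\sum_{t\le T}\big(\ip{u_t}{v_t}-v_t(a)\big)\le\ln\frac{u_{T+1}(a)}{u_1(a)}+\frac18\sum_{t\le T}\osc(v_t)^2 .
\]
\item[(c)] Let $\sigma^2=\max_{\alpha\in[0,1]}\ip{u[\alpha v]}{v^2}$, so that $\sigma\le\|v\|_\infty$. Then $\|u[v]-u\|_1\le\sigma$. Also, for every vector $c$,
\[
|\ip{u[v]-u}{c}+\mathrm{Cov}_u(c,v)|\le\tfrac12\osc(c)\sigma^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate, and (b) is Hoeffding's lemma summed over $t$. For (c), let $\E_\alpha$ be the mean under $u[\alpha v]$. The derivative of $u[\alpha v]$ in $\alpha$ has $\ell_1$ norm $\E_\alpha|v-\E_\alpha v|\le\sigma$. The function $\alpha\mapsto\E_\alpha c$ has derivative $-\mathrm{Cov}_u(c,v)$ at zero, and second derivative $\E_\alpha[(c-\E_\alpha c)(v-\E_\alpha v)^2]$.
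\end{proof}

\section{Algorithm}

Time is divided into epochs of $L$ episodes, which we number $t=1,\dots,L$ within the epoch. An epoch starts with a \emph{base policy} $\pi_1$ and a base multiplier $\lambda_1$, which is a distribution on $[m+1]$. Its \emph{reference policy} $\bar\pi$ is the base policy of the preceding epoch. The multipliers are paired with the vector
\[
G_t(\pi)=\big(V_{t,1}(\pi),\dots,V_{t,m}(\pi),0\big)/H .
\]

\subsection{Samples and bonuses}\label{sec:samples}

\paragraph{Records.}
Each epoch has $P$ \emph{slots} in which data are stored:
\begin{itemize}
\item one metric slot, and an inverse slot for each $(r,h)\in[J]\times[H]$, whose \emph{target} is $\pi_1$;
\item a primal slot for each $(r,h)\in[J]\times[H]$, and a dual slot for each $r\in[J]$, whose target is $\bar\pi$.
\end{itemize}
After running $\pi_t$, the algorithm picks a slot uniformly at random. If its target is $\pi'$, the episode is recorded there with probability
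\begin{equation}\label{eq:accept}
\frac12\prod_{h=1}^H\frac{\pi'(a_h|s_h)}{\pi_t(a_h|s_h)},
\end{equation}
and is discarded otherwise. We check in Section~\ref{sec:core} that this number is at most one. A record $o$ consists of the trajectory, the feedback $y$, and extra actions $a_h'\sim\pi'(\cdot|s_h)$, which are drawn independently and never played. We put $z_h(o)=\phi(s_h,a_h)-\phi(s_h,a_h')$.

\begin{lemma}\label{lem:records}
Given the entire past, an episode is recorded in each slot with probability $p$. Given the slot, the record has the law obtained by running the target in that episode. In particular, the records of an epoch are independent across episodes given the history at its start, and their law depends on that history only through $\pi_1$ and $\bar\pi$.
\end{lemma}
\begin{proof}
The probability of a trajectory under $\pi_t$, multiplied by \eqref{eq:accept}, is half its probability under $\pi'$. Acceptance does not depend on $y$ once the trajectory is given.
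\end{proof}

At the start of an epoch we use the first $N$ records of each metric and inverse slot of the preceding epoch, padding with zero vectors if there are too few. These records follow $\bar\pi$. The vectors $z_h$ in the metric slot give a matrix $M_h$ by \eqref{eq:metric}. The vectors $z_h$ in inverse slot $(r,h)$ then give $\Gamma_h^r$ by \eqref{eq:gamma}. We write $w_h=w_{M_h}$.

\paragraph{Bonuses.}
For $s\in S_h$, define
\[
\bar\beta(s)=\min_{a'}\ \sum_a\bar\pi(a|s)\min\big\{1,\|\phi(s,a)-\phi(s,a')\|_{M_h^{-1}}^2\big\},
\]
and let $a_0(s)$ be a minimizer. Put
\[
x(s,a)=\phi(s,a)-\phi(s,a_0(s)),\qquad \beta(s,a)=\min\big\{1,\|x(s,a)\|^2_{M_h^{-1}}\big\},\qquad \kappa(s)=\min\{1,7R\bar\beta(s)\}.
\]
Thus $\bar\beta(s)$ is the mean of $\beta(s,\cdot)$ under $\bar\pi(\cdot|s)$. States with $\kappa(s)=1$ are \emph{frozen}: the policy at these states is not updated in this epoch. The bonus of a trajectory from step $h$ onward is
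\begin{equation}\label{eq:bonus}
W_{H+1}=0,\qquad W_h=2(H-h+1)\kappa(s_h)+(1-\kappa(s_h))W_{h+1}.
\end{equation}

\subsection{The algorithm for a fixed weight $Z$}\label{sec:core}

Fix $Z\ge1$. Replica $r\in[J]$ receives a multiplier path $\lambda^{r-1}_t$, where $\lambda^0_t=\lambda_1$ for all $t$. It produces policies $\pi^r_t$ and a new multiplier path $\lambda^r_t$. All replicas advance together, one episode at a time.

Let $I^{r,h}_t$ and $I^r_t$ indicate that episode $t$ is recorded in primal slot $(r,h)$ and in dual slot $r$, respectively. For a record $o$, define
\[
\omega^r_{t,h}(o)=\prod_{j>h}\frac{\pi^r_t(a_j|s_j)}{\bar\pi(a_j|s_j)},\qquad
Y^r_{t,h}(o)=\omega^r_{t,h}(o)\left(\frac{y_0/Z+\sum_{i=1}^m\lambda^{r-1}_{t,i}y_i}{2H}-W_{h+1}\right).
\]
For $s\in S_h$, the cumulative loss of action $a$ relative to $a_0(s)$ is estimated by
\begin{equation}\label{eq:chat}
\hat C^r_t(s,a)=\sum_{u<t}\frac{I_u^{r,h}}p\,Y^r_{u,h}(o_u)\,w_h(z_h(o_u))\,z_h(o_u)^\top\Gamma^r_h\,x(s,a).
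\end{equation}
Set $X^r_t(s,a)=0$ if $s$ is frozen or $\|x(s,a)\|_{M_h^{-1}}>1$. Otherwise let $X^r_t(s,a)$ be $\eta\hat C^r_t(s,a)$ clipped to $[-2\rho,2\rho]$. With $\lambda_1^r=\lambda_1$, the outputs of the replica are
\begin{equation}\label{eq:update}
\pi^r_t(\cdot|s)=\pi_1(\cdot|s)\big[X^r_t(s,\cdot)\big],\qquad
\lambda^r_{t+1}=\lambda^r_t\big[-\hat G^r_t/L\big],
\end{equation}
where
\[
\hat G^r_t=\frac{I^r_t}{p}\,\omega^r_{t,0}(o_t)\,\frac{(y_{t,1},\dots,y_{t,m},0)}H .
\]
Only the last replica's policy $\pi_t=\pi^J_t$ is played. The next base policy agrees with $\pi_1$ on frozen states, and elsewhere it is
\begin{equation}\label{eq:next}
\pi^+(\cdot|s)=\pi_1(\cdot|s)\big[X^J_{L+1}(s,\cdot)-\rho\beta(s,\cdot)\big].
\end{equation}

\begin{algorithm}[H]
\caption{Primal-dual algorithm with replicas, for a given $Z$}\label{alg:core}
\begin{algorithmic}
\STATE Set $\pi_1$, $\bar\pi$ and $\lambda_1$ to be uniform.
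\STATE Play $\pi_1$ for one \emph{idle} epoch, collecting records. Set $\hat G_t^J=0$ in this epoch.
\FOR{each later (\emph{working}) epoch}
\STATE Compute the matrices $M_h$ and $\Gamma_h^r$ from the records of the preceding epoch.
\FOR{$t=1,\dots,L$}
\STATE Play $\pi^J_t$, and record or discard the episode according to \eqref{eq:accept}.
\STATE Update all replicas by \eqref{eq:chat} and \eqref{eq:update}.
\ENDFOR
\STATE Replace $(\bar\pi,\pi_1,\lambda_1)$ by $(\pi_1,\pi^+,\lambda^J_{L+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:ew}(a), $\pi^r_t/\pi_1$ lies in $[e^{-4\rho},e^{4\rho}]$, while $\pi^+/\pi_1$ and $\pi_1/\bar\pi$ lie in $[e^{-5\rho},e^{5\rho}]$. Since $e^{9\rho H}<2$,
\begin{equation}\label{eq:ratio}
\text{every product of at most $H$ ratios between $\pi_t^r$, $\pi_1$ and $\bar\pi$ lies in $[1/2,2]$.}
\end{equation}
So \eqref{eq:accept} is a probability. By Lemma~\ref{lem:records}, conditionally on the past in a working epoch,
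\begin{equation}\label{eq:ghat}
\E\hat G_t^r=G_t(\pi_t^r),\qquad \|\hat G^r_t\|_\infty\le2/p,\qquad \E\|\hat G_t^r\|_\infty^2\le4/p .
\end{equation}

The running time is polynomial. Indeed, \eqref{eq:chat} is the inner product of $x(s,a)$ with a stored vector. To evaluate a policy at a state, we replay \eqref{eq:next} at that state through the earlier epochs, at a cost of $O(A^2d^2)$ per epoch.

\begin{theorem}\label{th:core}
Start Algorithm~\ref{alg:core} at any epoch boundary. Stop it at the end of an epoch, within the $K$ episodes, by a rule that depends only on the vectors $\hat G_t^J$ seen so far. Then, for every feasible $\pi^*$ and conditionally on the history before the start,
\[
\E\left[\frac1{HZ}\sum_t\big(V_{t,0}(\pi_t)-V_{t,0}(\pi^*)\big)+\max_{i\in[m+1]}\sum_t\hat G^J_{t,i}\right]\le\cR,
\]
where the sums range over the episodes of the run.
\end{theorem}

The full proof is in Appendix~\ref{app:core}. It has three steps.

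\paragraph{Step 1:} The losses that the last replica faces at layer $h$ depend only on earlier replicas and later layers. Its estimation errors at layer $h$ therefore have conditional mean nearly zero, and only their second moments matter. The bonus pays for these. This bounds the regret for the Lagrangian with multipliers $\lambda^{J-1}_t$.

\paragraph{Step 2:} The multipliers that have small regret against the played policies are $\lambda_t^J$, and not $\lambda_t^{J-1}$. We show that the two have almost equal means. We also show that both, and $G_t(\pi_t)$, lie within $O(\sqrt\eps)$ of a deterministic path. Exchanging them costs $O(\eps)$ per episode.

\paragraph{Step 3:} We add the primal and dual bounds, and sum over epochs.

\subsection{The algorithm with $Z$ doubling}\label{sec:doubling}

Without a Slater condition we do not know how large $Z$ must be. We double it whenever the estimated violation is large. By Theorem~\ref{th:core}, such an event comes with negative regret, which pays for the next phase.

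\begin{algorithm}[H]
\caption{Primal-dual algorithm with replicas, with $Z$ doubling}\label{alg:full}
\begin{algorithmic}
\FOR{phase $j=0,1,\dots$}
\STATE Run a fresh copy of Algorithm~\ref{alg:core} with $Z=2^j$.
\STATE End the phase after the first epoch at whose end $\max_i\sum_{t\in\text{phase}}\hat G^J_{t,i}\ge4\cR$.
\ENDFOR
\STATE At an epoch boundary with fewer than $L$ episodes left, leave the loop and play the uniform policy.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a feasible $\pi^*$. Let $p_0=1$, and let $p_{j+1}$ be the probability that the test ends phase $j$. The maximum in Theorem~\ref{th:core} is nonnegative because of the dummy coordinate, and it is at least $4\cR$ when the test fires. Hence the expected regret against $\pi^*$ in phase $j$ is at most $2^jH\cR(p_j-4p_{j+1})$. Summing over the finitely many possible phases,
\begin{equation}\label{eq:phases}
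-2HK\le\E\sum_{t\text{ in some phase}}\big(V_{t,0}(\pi_t)-V_{t,0}(\pi^*)\big)\le H\cR\Big(1-\sum_{j\ge1}2^jp_j\Big).
\end{equation}
The leftover episodes add at most $2HL$, so the regret is at most $2H\cR$.

Inequality \eqref{eq:phases} also gives $p_J\le3K2^{-J}\le\delta/3$. Outside an event of this probability there are at most $J$ phases. By \eqref{eq:ghat} and Lemma~\ref{lem:freedman}, with probability at least $1-2me^{-J}\ge1-\delta/3$, all partial sums of $\hat G^J_{t,i}-G_{t,i}(\pi_t)$ over working epochs have absolute value at most $\sqrt{8KJ/p}+2J/p$. This is at most $\cR$, because $\cR\ge500(LJ+K/(pL))$.

On these events, consider any initial part of a phase. Its complete working epochs at whose end the test did not fire contribute at most $4\cR+2\cR$ to $\sum_tG_{t,i}(\pi_t)$. The idle epoch, one further epoch and any leftover episodes contribute at most $3L\le\cR$. So the violation is at most $7JH\cR$. Finally, Lemma~\ref{lem:freedman} shows that with probability at least $1-\delta/3$, all partial sums of $y_{t,i}-V_{t,i}(\pi_t)$ are at most $H\cR$.
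\end{proof}

\newpage
\appendix
\begin{center}{\bf Appendix}\end{center}

\section{Concentration inequalities}

\begin{lemma}[Freedman \cite{F75}]\label{lem:freedman}
Let a martingale start at zero, have increments at most $b$ in absolute value, and have total conditional variance at most $v$. With probability at least $1-2e^{-J}$, its absolute value never exceeds $\sqrt{2vJ}+2bJ/3$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound \cite{T12}]\label{lem:chernoff}
Let $X_1,\dots,X_n$ be i.i.d.\ $d\times d$ matrices with $0\preceq X_i\preceq M$, for a fixed $M\succ0$. With probability at least $1-2de^{-J}$,
\[
\tfrac n2\E X_1-JM\preceq\sum_iX_i\preceq2n\E X_1+JM .
\]
\end{lemma}
\begin{proof}
We may take $M=I$. We use two facts from \cite{T12}: $\E\operatorname{tr}e^{C+X}\le\operatorname{tr}\exp(C+\log\E e^X)$ for fixed symmetric $C$, and $\log\E e^{\alpha X_i}\preceq(e^\alpha-1)\E X_i$. Together they give
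$\E\operatorname{tr}\exp\big(\alpha\sum_iX_i-(e^\alpha-1)n\E X_1\big)\le d$. Apply Markov's inequality with $\alpha=1$ and $\alpha=-1$.
\end{proof}

\section{Appendix for Section~\ref{sec:inverse}}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
The deterministic bounds follow by induction. Apply Lemma~\ref{lem:chernoff} to each batch, conditionally on the earlier ones. With the stated probability, for all $j<J$,
\begin{equation}\label{eq:sandwich}
\gamma I+\frac n{4J^2}F(M_{(j)})\preceq M_{(j+1)}\preceq\frac{1+1/J}2M_{(j)}+\gamma I+\frac n{J^2}F(M_{(j)}).
\end{equation}

The map $M\mapsto\gamma I+\frac n{4J^2}F(M)$ is continuous and nondecreasing, and its values lie between $\gamma I$ and $M_{(0)}$. Its iterates from $M_{(0)}$ therefore decrease to a fixed point $M_*$. The left inequality in \eqref{eq:sandwich} gives $M\succeq M_*$ by induction. Hence
\[
\E\min\{1,\mn z^2\}\le\E\min\{1,\|z\|_{M_*^{-1}}^2\}=\operatorname{tr}\big(M_*^{-1}F(M_*)\big)\le\frac{4dJ^2}n .
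\]

For the second claim, \eqref{eq:metric} gives $M\succeq2^{j-J}M_{(j)}$. So $w_M\ge2^{j-J}w_{M_{(j)}}$, and $F(M)\succeq2^{j-J}F(M_{(j)})$. Unrolling the right inequality in \eqref{eq:sandwich},
\[
M\preceq e\Big(2^{-J}M_{(0)}+2\gamma I+\frac n{J^2}\sum_{j<J}2^{j+1-J}F(M_{(j)})\Big)\preceq4e\gamma I+\frac{2en}JF(M).
\]
The claim follows because $n\ge2J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Let $v_0=M^{-1}x$ and $v_i=(I-M^{-1}D_i)v_{i-1}$, so that $\Gamma x=\sum_{i=1}^Nv_{i-1}$. Since $0\preceq D_i\preceq M$, we have $D_iM^{-1}D_i\preceq D_i$. This gives $\|v_i\|_M^2\le\|v_{i-1}\|_M^2-v_{i-1}^\top D_iv_{i-1}$. By \eqref{eq:good}, $\E D_i\succeq\frac J{12n}M$. Therefore
\begin{equation}\label{eq:energy}
\sum_{i=1}^Nv_{i-1}^\top D_iv_{i-1}\le\mn x^2,\qquad \E\|v_N\|_M^2\le e^{-J^2/12}\mn x^2\le e^{-J}\mn x^2 .
\end{equation}

For (a), note that $z_i$ is independent of $v_{i-1}$ and has the law of $z$. By Cauchy--Schwarz, $w\le1$ and \eqref{eq:energy},
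\[
\E(w(z)z^\top\Gamma x)^2\le N\sum_i\E\big[w(z_i)(z_i^\top v_{i-1})^2\big]\le2N\mn x^2=pL\mn x^2 .
\]

For (b), the identity $\sum_iD_iv_{i-1}=x-Mv_N$ gives the decomposition with
\[
e_1=\frac12\sum_iq^\top\big(F-w(z_i)z_iz_i^\top\big)v_{i-1},\qquad e_2=-q^\top Mv_N-\frac\gamma2\sum_iq^\top v_{i-1}.
\]
Given $q$, the terms of $e_1$ are martingale differences. Averaging over $q$ first, we get
\[
\E e_1^2\le\frac14\sum_i\E\big[w(z_i)(z_i^\top q)^2(z_i^\top v_{i-1})^2\big]\le b^2\mn x^2 .
\]
By \eqref{eq:energy} and Cauchy--Schwarz,
\[
\E[e_2^2\mid q]^{1/2}\le\big(\sqrt{2n}\,e^{-J/2}+\sqrt{N\gamma/2}\big)\|q\|\mn x .
\]
The factor in parentheses is at most $N2^{-J/2}\le\zeta/\sqrt d$.
\end{proof}

\section{Appendix for Section~\ref{sec:core}}\label{app:core}

Fix a working epoch. Let $\cG$ be generated by all earlier records and their slot labels, except for the contents of the inverse slots of the preceding epoch. Then $\cG$ determines $\bar\pi$, $\pi_1$, $\lambda_1$, the metrics $M_h$, and whether the run has stopped.

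Call the epoch \emph{good} if every metric and inverse slot of the preceding epoch received at least $N$ records, and every $M_h$ satisfies \eqref{eq:good} for the law of $z_h$ under $\bar\pi$. This event is in $\cG$. Each slot count is binomial with mean $2N$. By a Chernoff bound and Lemma~\ref{lem:metric}, conditionally on the history at the start of the preceding epoch,
\begin{equation}\label{eq:bad}
\Pr(\text{the epoch is not good})\le(P+2JdH)e^{-J}\le1/K .
\end{equation}

Until Step 3 we condition on $\cG$ and assume that the epoch is good. By Lemma~\ref{lem:records}, the samples behind the matrices $\Gamma^r_h$ are independent of each other and of the records of the present epoch. Let $\cF_t$ be generated by these samples and by the records of the episodes before $t$. Since a minimum is at most an average, \eqref{eq:good} gives
\begin{equation}\label{eq:coverage}
\E^{\bar\pi}\beta(s_h,a_h)=\E^{\bar\pi}\bar\beta(s_h)\le\eps\qquad\text{for every }h .
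\end{equation}
When the layer and the replica are clear, we write $M,w,F,\Gamma,z,I_t,Y_t$ without their indices.

\subsection*{Action values and their estimates}

For a multiplier $\lambda$, let $f_t^\lambda=(c_{t,0}/Z+\sum_{i=1}^m\lambda_ic_{t,i})/(2H)$, so that $|f_t^\lambda|\le1/H$. For a policy $\pi$ and $s\in S_h$, define
\begin{align*}
Q_t^{\pi,\lambda}(s,a)&=\E^\pi\Big[\sum_{j\ge h}f_t^\lambda(s_j,a_j)-W_{h+1}\,\Big|\,s_h=s,\ a_h=a\Big],\\
U_t^{\pi,\lambda}(s)&=\E^\pi\Big[\sum_{j\ge h}f_t^\lambda(s_j,a_j)-W_h\,\Big|\,s_h=s\Big],
\end{align*}
with $U=0$ on $S_{H+1}$. For replica $r$, the symbols $Q_t$ and $U_t$ refer to the pair $(\pi_t^r,\lambda_t^{r-1})$. On layer $h$, both $Q_t$ and the function $Y_t$ are $\cF_t$-measurable. They depend only on the data of earlier replicas and of the layers $j>h$ of replica $r$.

\begin{lemma}\label{lem:q}
\begin{enumerate}
\item[(a)] The variable averaged in $Q_t$ lies in $[1-2H,1]$, an interval of length $R$, and $|Y_t|\le2R$. On each layer, $Q_t=\phi^\top q_t$ for a vector with $\|q_t\|\le R\sqrt d$.
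\item[(b)] $U_t(s)\le\ip{\pi^r_t(\cdot|s)}{Q_t(s,\cdot)}-2\kappa(s)$. If $s$ is frozen, then $U_t(s)\le\min_aQ_t(s,a)$.
\item[(c)] Over a record of episode $t$ with target $\bar\pi$, we have $\E[Y_t\,w(z)z\mid\cF_t]=\frac12Fq_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:bonus}, $0\le W_h\le2(H-h+1)$. With \eqref{eq:ratio}, this gives the ranges in (a). The function $Q_t(s,a)$ is $f_t^{\lambda}(s,a)$ plus the mean of $U_t$ at the next state. It is therefore linear, with a parameter of norm at most $\sqrt d/H+(2H-1)\sqrt d$.

For (b), note that $W_h-W_{h+1}=\kappa(s_h)(2(H-h+1)-W_{h+1})\ge2\kappa(s_h)$. At a frozen state, $U_t(s)\le1-2(H-h+1)=-1-2(H-h)\le Q_t(s,a)$.

For (c), condition on the trajectory through $(s_h,a_h)$ and on $a_h'$. The mean of $Y_t$ is then $\sum_{j<h}f_t^\lambda(s_j,a_j)+Q_t(s_h,a_h)$. Exchanging $a_h$ and $a_h'$ preserves the law of the conditioning variables, negates $z$, and fixes $w(z)$. Averaging over this exchange cancels the first term. What remains is $\frac12\E[w(z)z\,(Q_t(s_h,a_h)-Q_t(s_h,a_h'))]=\frac12Fq_t$.
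\end{proof}

\begin{lemma}\label{lem:error}
Fix a primal slot. Let $(Y_u,q_u)_{u\le L}$ be any random functions and vectors that satisfy the identity in Lemma~\ref{lem:q}(c). Suppose that $(Y_u,q_u)$ is $\cF_u$-measurable, and that the sequence is independent of the samples behind $\Gamma$. Suppose also that $\|q_u\|\le2R\sqrt d$, and that $\rms{Y_u(o)}\le b_1$ and $\rms{z(o)^\top q_u}\le b_2$ for every fixed record $o$. Then, for all $x$ and $t\le L+1$,
\[
\Big\|\sum_{u<t}\frac{I_u}pY_u(o_u)w(z(o_u))z(o_u)^\top\Gamma x-\sum_{u<t}q_u^\top x\Big\|_{L^2}\le L(b_1+b_2+2R\zeta)\mn x .
\]
\end{lemma}
\begin{proof}
The $u$th term of the first sum has conditional mean $\frac12q_u^\top F\Gamma x$. For each fixed record, $Y_u(o)$ is independent of $\Gamma$. So by Lemma~\ref{lem:inverse}(a), the second moment of the term is at most $p^{-1}b_1^2\,pL\mn x^2$. The martingale part of the sum thus has $L^2$ norm at most $Lb_1\mn x$. For the sum of the conditional means, apply Lemma~\ref{lem:inverse}(b) with $q=\sum_{u<t}q_u$.
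\end{proof}

\subsection*{Step 1: the primal regret}

In this step all quantities belong to replica $J$.

\begin{lemma}\label{lem:local}
For every state $s$ that is not frozen, and every action $a^*$,
\[
\E\sum_{t=1}^L\big(\ip{\pi_t(\cdot|s)}{Q_t(s,\cdot)}-Q_t(s,a^*)\big)\le\frac1\eta\E\ln\frac{\pi^+(a^*|s)}{\pi_1(a^*|s)}+\frac{\eta LR^2}{8p}+LR\big(13\bar\beta(s)+6\zeta\big).
\]
\end{lemma}
\begin{proof}
Let $s\in S_h$, and omit $s$ from the notation. Put
\[
g_t(a)=Q_t(a)-Q_t(a_0)=q_t^\top x(a),\qquad C_t=\sum_{u<t}\frac{I_u}pg_u,\qquad \tilde\pi_t=\pi_1[\eta C_t].
\]
Both $\|g_t\|_\infty$ and $\osc(g_t)$ are at most $R$. Moreover, $g_t$ and $\tilde\pi_t$ are $\cF_t$-measurable, and $\E[I_t\mid\cF_t]=p$. Lemma~\ref{lem:ew}(b) gives
\begin{equation}\label{eq:ideal}
\E\sum_t\big(\ip{\tilde\pi_t}{g_t}-g_t(a^*)\big)\le\frac1\eta\E\ln\frac{\tilde\pi_{L+1}(a^*)}{\pi_1(a^*)}+\frac{\eta LR^2}{8p}.
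\end{equation}
It remains to show that $\E\Xi\le LR(13\bar\beta+6\zeta)$, where
\[
\Xi=\sum_t\ip{\pi_t-\tilde\pi_t}{g_t}+\frac1\eta\ln\frac{\tilde\pi_{L+1}(a^*)}{\pi^+(a^*)} .
\]

Condition further on the slot labels of the whole epoch, on the records outside primal slot $(J,h)$, and on all the inverse samples except those behind $\Gamma^J_h$. Write $\E'$ for this conditional expectation. It fixes every $I_t$, $Y_t$, $q_t$ and $\tilde\pi_t$. The matrix $\Gamma$ and the records in the slot remain independent, with their original laws.

The event $\sum_tI_t>2pL$ has probability at most $e^{-pL/3}\le e^{-J}$. By Lemma~\ref{lem:ew}(a), we always have $\Xi\le LR+LR/p+5\rho/\eta\le12KLR$. So this event contributes at most $LR\zeta$ to $\E\Xi$. From now on assume $\sum_tI_t\le2pL$, so that $|\eta C_t|\le\rho$.

\emph{The error in the exponent.} Fix $a$, let $x=x(a)$, and put $\mathcal E=\eta(\hat C_t(a)-C_t(a))$. Apply Lemma~\ref{lem:inverse}(b) to $q=\sum_{u<t}I_uq_u/p$ with $b=2LR$. It shows that $\E'[\mathcal E\mid\Gamma]$ has mean at most $\rho\zeta\mn x$ in absolute value, and $L^2$ norm at most $\rho(1+\zeta)\mn x$. Given $\Gamma$, the rest of $\mathcal E$ is a sum of at most $2pL$ independent centered terms. By Lemma~\ref{lem:inverse}(a), its second moment is at most
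\[
\eta^2\cdot2pL\cdot p^{-2}\cdot4R^2\cdot pL\mn x^2=2\rho^2\mn x^2 .
\]
Hence $\E'\mathcal E^2\le4\rho^2\mn x^2$.

Let $\xi_t=X_t-\eta C_t$. If $\mn x>1$, then $|\xi_t(a)|\le\rho$ and $\beta(a)=1$. Otherwise $|\xi_t(a)|\le|\mathcal E|$, and clipping moves the estimate by at most $\max\{|\mathcal E|-\rho,0\}\le\mathcal E^2/(4\rho)$. In both cases,
\begin{equation}\label{eq:xi}
|\xi_t(a)|\le3\rho,\qquad|\E'\xi_t(a)|\le\rho(\beta(a)+\zeta),\qquad\E'\xi_t(a)^2\le4\rho^2\beta(a).
\end{equation}

\emph{The first term of $\Xi$.} We have $\pi_t=\tilde\pi_t[\xi_t]$. By Lemma~\ref{lem:ew}(a), $\tilde\pi_t[\alpha\xi_t]\le2\tilde\pi_t$ for $\alpha\in[0,1]$, and $\tilde\pi_t\le2\bar\pi$. Since $\tilde\pi_t$ and $g_t$ are fixed under $\E'$, Lemma~\ref{lem:ew}(c) and \eqref{eq:xi} give
\[
\E'\ip{\pi_t-\tilde\pi_t}{g_t}\le R\,\ip{\tilde\pi_t}{|\E'\xi_t|+\E'\xi_t^2}\le R(\bar\beta+\zeta).
\]

\emph{The second term of $\Xi$.} Put $v=\rho\beta-\xi_{L+1}$, so that $\pi^+=\tilde\pi_{L+1}[-v]$. By \eqref{eq:xi},
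\[
|v|\le1,\qquad-\rho\zeta\le\E'v\le2\rho\beta+\rho\zeta,\qquad\E'v^2\le10\rho^2\beta\le\rho\beta .
\]
Using $e^v\le1+v+v^2$ and $\ln(1+u)\le u$, we obtain
\[
\E'\ln\frac{\tilde\pi_{L+1}(a^*)}{\pi^+(a^*)}=\E'\big[\ln\ip{\tilde\pi_{L+1}}{e^v}-v(a^*)\big]\le\rho(6\bar\beta+2\zeta).
\]
Since $\rho/\eta=2LR$, the two terms give $\E'\Xi\le LR(13\bar\beta+5\zeta)$, as required.
\end{proof}

Fix a feasible $\pi^*$, and define the potential $\Phi(\pi)=\E^{\pi^*}\sum_h\ln(1/\pi(a_h|s_h))\ge0$.

\begin{lemma}\label{lem:primal}
\[
\E\sum_{t=1}^L\Big(\frac{V_{t,0}(\pi_t)-V_{t,0}(\pi^*)}{HZ}+\ip{\lambda_t^{J-1}}{G_t(\pi_t)}\Big)\le\frac2\eta\E\big[\Phi(\pi_1)-\Phi(\pi^+)\big]+137H^3L\eps .
\]
\end{lemma}
\begin{proof}
Let $\mathcal L_t(\pi)=\E^\pi\sum_hf_t^{\lambda_t^{J-1}}(s_h,a_h)$. Since $\pi^*$ is feasible, the $t$th summand is at most $2(\mathcal L_t(\pi_t)-\mathcal L_t(\pi^*))$. Telescoping $U_t$ along a trajectory of $\pi^*$ gives
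\[
\mathcal L_t(\pi_t)-\mathcal L_t(\pi^*)=\E^{\pi_t}W_1+\sum_h\E^{\pi^*}\big[U_t(s_h)-Q_t(s_h,a_h)\big].
\]
We have $W_1\le2H\sum_h\kappa(s_h)$. So \eqref{eq:ratio} and \eqref{eq:coverage} give $\E^{\pi_t}W_1\le56H^3\eps$.

Now sum the last term over $t$, for a fixed pair $(s_h,a_h)$. At a frozen state the sum is nonpositive by Lemma~\ref{lem:q}(b), and $\pi^+=\pi_1$ there. At any other state, $2\kappa=14R\bar\beta$, so Lemma~\ref{lem:q}(b) cancels the term $13LR\bar\beta$ in Lemma~\ref{lem:local}. Therefore
\[
\E\sum_t\big(\mathcal L_t(\pi_t)-\mathcal L_t(\pi^*)\big)\le\frac1\eta\E\big[\Phi(\pi_1)-\Phi(\pi^+)\big]+L\Big(56H^3\eps+\frac{\eta HR^2}{8p}+6HR\zeta\Big).
\]
To finish, use $\eta HR^2/(8p)=H/(400pL)\le H\eps/400$ and $\zeta\le\eps$.
\end{proof}

\subsection*{Step 2: exchanging the multipliers}

Call a multiplier path an \emph{input for replica $r$} if its value at time $t$ is $\cF_t$-measurable and depends only on the data of the replicas before $r$. For such a path $\lambda$, let $\cT_r(\lambda)$ be the multiplier path that replica $r$ would produce from $\lambda$ and its own data. Thus $\lambda^r=\cT_r(\lambda^{r-1})$. Put
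\[
\dist(\lambda,\lambda')=\max_{t\le L}\big(\E\|\lambda_t-\lambda_t'\|_1^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:contract}
Any two inputs for replica $r$ satisfy $\dist(\cT_r(\lambda),\cT_r(\lambda'))\le\frac12(\dist(\lambda,\lambda')+\zeta)$.
\end{lemma}
\begin{proof}
Let $\Din=\dist(\lambda,\lambda')$, and mark the quantities computed from $\lambda'$ by a prime. Let
\[
\Delta_h=\sup_{t,\ s\in S_h,\ a}\rms{X_t(s,a)-X_t'(s,a)},\qquad\Delta=\sum_h\Delta_h<\infty .
\]
The logarithms of the normalizers of $\pi^r_t(\cdot|s)$ and its primed version differ by at most $2\sum_a\pi_1(a|s)|X_t(s,a)-X_t'(s,a)|$. So the log-probabilities of any action at layer $h$ differ by at most $3\Delta_h$ in $L^2$. Importance weights are at most $2$, and hence, for every fixed record $o$ and every $h\ge0$,
\begin{equation}\label{eq:omega}
\rms{\omega_{t,h}(o)-\omega_{t,h}'(o)}\le6\Delta .
\end{equation}
It follows that $\rms{Y_t(o)-Y_t'(o)}\le b$, where $b=6R\Delta+\Din$. Writing $Q_t(s,a)$ as an importance-weighted expectation under $\bar\pi$, Minkowski's inequality gives $\rms{Q_t(s,a)-Q_t'(s,a)}\le b$ as well.

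The pairs $(Y_u-Y_u',q_u-q_u')$ at layer $h$ do not depend on the samples behind $\Gamma_h^r$. Apply Lemma~\ref{lem:error} to them with $b_1=b$ and $b_2=2b$. Since $\rms{(q_u-q_u')^\top x(s,a)}\le2b$, we get
\[
\rms{\hat C_t(s,a)-\hat C_t'(s,a)}\le L(5b+2R\zeta)\qquad\text{whenever }\mn{x(s,a)}\le1 .
\]
For all other pairs, and at frozen states, $X_t=X_t'=0$. Clipping is $1$-Lipschitz and $R\ge2$, so $\Delta_h\le\rho(15\Delta+\frac54\Din+\zeta)$. Summing over $h$ with $\rho H=1/50$ yields $\Delta\le(\Din+\zeta)/28$.

By Lemma~\ref{lem:ew}(c), the output multipliers differ in $\ell_1$ by at most
\[
\frac1{pL}\sum_uI_u^r\,|\omega_{u,0}(o_u)-\omega_{u,0}'(o_u)| .
\]
By \eqref{eq:omega}, the predictable part of this sum has $L^2$ norm at most $6\Delta$, and its martingale part at most $6\Delta/\sqrt{pL}$. The total is at most $12\Delta\le(\Din+\zeta)/2$.
\end{proof}

Next we define the path that the algorithm would follow with exact feedback. Let $Q_u^\circ=Q_u^{\pi_u^\circ,\lambda_u^\circ}$, where
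\[
\lambda_t^\circ=\lambda_1\Big[-\frac1L\sum_{u<t}G_u(\pi_u^\circ)\Big],\qquad
\pi_t^\circ(\cdot|s)=\pi_1(\cdot|s)\Big[\eta\sum_{u<t}Q_u^\circ(s,\cdot)\Big],
\]
except that $\pi_t^\circ=\pi_1$ at frozen states. This path is deterministic given $\cG$, because the costs are fixed in advance. The exponent of $\pi_t^\circ$ has oscillation at most $\rho/2$, so \eqref{eq:ratio} also holds with $\pi_t^\circ$ in place of $\pi_t^r$.

\begin{lemma}\label{lem:close}
Let $\Din=\dist(\lambda^{r-1},\lambda^\circ)$. Then, for all $t$,
\[
\big(\E\|G_t(\pi_t^r)-G_t(\pi_t^\circ)\|_\infty^2\big)^{1/2}\le\frac{\sqrt\eps+\Din}8,
\qquad\text{and}\qquad
\dist(\lambda^r,\lambda^\circ)\le\frac{\Din}8+\frac{7\sqrt\eps}{24}.
\]
\end{lemma}
\begin{proof}
Let $\ell_t(s)=\|\pi_t^r(\cdot|s)-\pi_t^\circ(\cdot|s)\|_1$. In this proof, put
\[
\Delta_h=\max_t\big(\E\,\E^{\bar\pi}\ell_t(s_h)^2\big)^{1/2},\qquad\Delta=\sum_h\Delta_h .
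\]
At frozen states $\ell_t=0$. At any other state, $\pi_t^r(\cdot|s)=\pi_t^\circ(\cdot|s)[v^{(1)}+v^{(2)}]$, where
\[
v^{(1)}(a)=X_t(s,a)-\eta\sum_{u<t}q_u^\top x(s,a),\qquad v^{(2)}(a)=\eta\sum_{u<t}\big(Q_u(s,a)-Q_u^\circ(s,a)\big).
\]
Here we used that adding a constant to an exponent has no effect. Relative to $\pi_1(\cdot|s)$, each interpolating distribution in Lemma~\ref{lem:ew}(c) has an exponent of oscillation at most $4\rho$. It is therefore at most $2\bar\pi(\cdot|s)$, and
\begin{equation}\label{eq:tv}
\ell_t(s)^2\le2\sum_a\bar\pi(a|s)\big(v^{(1)}(a)+v^{(2)}(a)\big)^2 .
\end{equation}

The sum subtracted in $v^{(1)}$ is at most $\rho/2$ in absolute value, so clipping can only bring the estimate closer to it. Lemma~\ref{lem:error} with $b_1=2R$ and $b_2=R$ then gives $\rms{v^{(1)}(a)}\le2\rho\sqrt{\beta(s,a)}$ when $\mn{x(s,a)}\le1$. The same bound is immediate otherwise. By \eqref{eq:coverage}, the root mean square of $v^{(1)}$, over the algorithm and over $(s_h,a_h)$ drawn from $\bar\pi$, is at most $2\rho\sqrt\eps$.

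For $v^{(2)}$, couple the trajectories of $\pi_u^r$ and $\pi_u^\circ$ from $(s,a)$ until their actions differ. Their total variation distance is at most $\frac12\sum_{j>h}\E^{\pi_u^\circ}[\ell_u(s_j)\mid s,a]$. By Lemma~\ref{lem:q}(a) and \eqref{eq:ratio},
\[
|Q_u(s,a)-Q_u^\circ(s,a)|\le\tfrac12\|\lambda_u^{r-1}-\lambda_u^\circ\|_1+R\sum_{j>h}\E^{\bar\pi}[\ell_u(s_j)\mid s,a].
\]
So the root mean square of $v^{(2)}$ is at most $\eta L(\Din/2+R\Delta)$. Inserting both bounds in \eqref{eq:tv} gives $\Delta_h\le\rho(3\sqrt\eps+\Din+\Delta)$. Summing over $h$ yields $\Delta\le(\sqrt\eps+\Din)/16$.

The same coupling, from the start of the episode, gives $\|G_t(\pi_t^r)-G_t(\pi_t^\circ)\|_\infty\le2\sum_h\E^{\bar\pi}\ell_t(s_h)$. This has $L^2$ norm at most $2\Delta$, which is the first claim.

For the second claim, Lemma~\ref{lem:ew}(c) gives
\[
\|\lambda_t^r-\lambda_t^\circ\|_1\le\min\Big\{2,\ \frac1L\Big\|\sum_{u<t}\big(\hat G_u^r-G_u(\pi_u^r)\big)\Big\|_\infty\Big\}+\frac1L\sum_{u<t}\|G_u(\pi_u^r)-G_u(\pi_u^\circ)\|_\infty .
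\]
Use Lemma~\ref{lem:freedman} with $b=3/p$ and $v=4L/p$, and recall that $pL=2nJ$. The first term is at most $3/\sqrt n$, except with probability $2me^{-J}$. Its $L^2$ norm is thus at most $4/\sqrt n\le\sqrt\eps/6$. The first claim bounds the second term.
\end{proof}

\begin{lemma}\label{lem:exchange}
For every $t\le L$, we have $\E\ip{\lambda_t^J-\lambda_t^{J-1}}{G_t(\pi_t)}\le3\eps$.
\end{lemma}
\begin{proof}
Let $\lambda'=\cT_J\circ\dots\circ\cT_2(\lambda^0)$ be the output of the chain with its first replica removed. The data of the replicas, including their slot labels, are exchangeable. So $\lambda'$ has the same law as $\lambda^{J-1}$. On the other hand, $\lambda^J=\cT_J\circ\dots\circ\cT_2(\lambda^1)$ and $\dist(\lambda^1,\lambda^0)\le2$. Applying Lemma~\ref{lem:contract} $J-1$ times,
\[
\|\E\lambda_t^J-\E\lambda_t^{J-1}\|_1\le\dist(\lambda^J,\lambda')\le2^{2-J}+\zeta\le2\zeta .
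\]

By Lemma~\ref{lem:close} and induction, $\dist(\lambda^r,\lambda^\circ)\le2\cdot8^{-r}+\sqrt\eps/3$. This is at most $\sqrt\eps/2$ for $r\ge J-1$. Hence $\|\lambda_t^J-\lambda_t^{J-1}\|_1$ and $\|G_t(\pi_t)-G_t(\pi_t^\circ)\|_\infty$ both have $L^2$ norm at most $\sqrt\eps$. Since $G_t(\pi_t^\circ)$ is deterministic, the quantity in the lemma equals
\[
\ip{\E\lambda_t^J-\E\lambda_t^{J-1}}{G_t(\pi_t^\circ)}+\E\ip{\lambda_t^J-\lambda_t^{J-1}}{G_t(\pi_t)-G_t(\pi_t^\circ)}\le2\zeta+\eps .\qedhere
\]
\end{proof}

\subsection*{Step 3: summing over epochs}

\begin{proof}[Proof of Theorem~\ref{th:core}]
By Lemmas~\ref{lem:primal} and~\ref{lem:exchange}, in a good epoch and conditionally on its $\cG$,
\[
\E\sum_{t=1}^L\Big(\frac{V_{t,0}(\pi_t)-V_{t,0}(\pi^*)}{HZ}+\ip{\lambda_t^J}{G_t(\pi_t)}\Big)\le\frac2\eta\E\big[\Phi(\pi_1)-\Phi(\pi^+)\big]+140H^3L\eps .
\]
In any working epoch, the left side is at most $3L$, and $\frac2\eta(\Phi(\pi^+)-\Phi(\pi_1))\le\frac2\eta\cdot5\rho H=40H^2L$. So in an epoch that is not good, the inequality holds after adding $43H^2L$. By \eqref{eq:bad}, these additions total at most $43H^2\le43H^3K\eps$ in expectation.

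Whether an epoch belongs to the run is determined by its $\cG$, so we may sum over the working epochs of the run. The potential telescopes to at most $H\ln A$. The idle epoch adds at most $2L$.

Across the working epochs, $\lambda_t^J$ is a single run of exponential weights from the uniform distribution. Lemma~\ref{lem:ew}(b) gives, on every sample path,
\[
\max_i\sum_t\hat G_{t,i}^J\le\sum_t\ip{\lambda_t^J}{\hat G_t^J}+L\ln(m+1)+\frac1{2L}\sum_t\|\hat G_t^J\|_\infty^2 .
\]
By \eqref{eq:ghat}, we may replace $\hat G_t^J$ by $G_t(\pi_t)$ in the first sum on the right when taking expectations. The last term has expectation at most $2K/(pL)\le2K\eps$. Altogether, the expectation in the theorem is at most
\[
\frac{2H\ln A}\eta+L\ln(m+1)+2L+185H^3K\eps .
\]
Since $2H/\eta=400H^3L$, this is at most $\cR$.
\end{proof}

\section{Hard budgets}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
We may assume $B\le KH$, since a larger budget cannot be used up. On layer $h$, the constant function $1$ equals $\phi^\top\sum_{s'}\mu_h(s')$. So the loss $-c_{k,0}$ and the costs $\frac12(c_{k,i}-B/(KH))$ fit Definition~\ref{def:model}. Take $\delta=1/(2K)$. Let $\Lambda=\tilde O(H^{9/2}\sqrt{dK})$ be an upper bound on both guarantees of Theorem~\ref{th:main}, for all horizons up to $K$.

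Put $\alpha=(2\Lambda+H)/B$. If $\alpha\ge1$, skipping every episode already meets the bound. Otherwise choose a uniformly random set of $K'=\lfloor(1-\alpha)K\rfloor$ episodes in advance. Run Algorithm~\ref{alg:full} on these and skip the others. Stop for good if some remaining budget is below $H$, so that no budget is ever exceeded.

Consider the run without this stopping rule. With probability at least $1-\delta$, each resource's use stays below $K'B/K+2\Lambda\le B-H$, and then the rule never applies. So the rule costs at most $\delta KH\le H$ in expected reward. Any fixed policy earns, on average, a fraction $K'/K$ of its total reward on the chosen episodes. The expected reward is therefore at least
\[
\frac{K'}K\OPT-\Lambda-H\ge\OPT-\alpha\OPT-\Lambda-2H .\qedhere
\]
\end{proof}

\section{Impossibility of small hard violation}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Use one initial state, one terminal state, zero losses, and the standard basis of $\mathbb R^3$ as features. Before play, draw an action $a^\dagger$ uniformly, and draw independent uniform signs $\sigma_k,\sigma_k'$ for every episode. In episode $k$, action $a^\dagger$ has cost $\sigma_k'$. The other two actions $a<b$ have costs $\sigma_k$ and $-\sigma_k$. The uniform distribution on $\{a,b\}$ is feasible.

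Whichever action is played, the observed cost is a uniform sign that is independent of the past and of $a^\dagger$. So $\pi_k$ is independent of $(a^\dagger,\sigma_k,\sigma_k')$. Given $\pi_k$ and $a^\dagger$, the value
\[
V_{k,1}(\pi_k)=\sigma_k'\pi_k(a^\dagger)+\sigma_k(\pi_k(a)-\pi_k(b))
\]
is symmetric about zero. By Jensen's inequality, its mean absolute value is at least $\pi_k(a^\dagger)$. Its positive part thus has conditional mean at least $\pi_k(a^\dagger)/2$, and unconditional mean at least $1/6$. Summing over $k$, some fixed choice of $a^\dagger$ and of the signs gives expected hard violation at least $K/6$.
\end{proof}

\end{document}
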